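# LP-rounding Approximations for k Disjoint Paths with Individual Delay Bounds in Full-Duplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a network whose links have nonnegative costs and delays. The $k$ disjoint QoS path problem asks for $k$ disjoint $st$-paths of minimum total cost such that *each* path has delay at most $D$. Earlier algorithms for general topologies bound only the sum of the delays, which allows one path to exceed $D$ by a factor linear in $k$.

We remove the linear loss on every topology, provided that the links are full-duplex: each link can carry one path in each direction, at the same cost and delay. For a network with $m$ links and any fixed $\epsilon>0$, a randomized polynomial-time algorithm finds all $k$ paths, each of delay $O(k^\epsilon\log m)D$, at $O(\log k)$ times the optimum cost. In quasi-polynomial time the delay bound becomes $O(\log^3k\log m)D$. The same bounds hold for undirected networks in which every capacity is at least 2. No capacity is exceeded in either model.

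The main tool is an approximate min-max theorem. Up to a factor $O(\log^2 q)$, a cut condition determines how evenly an Eulerian digraph can be split into $q$ closed trails through a vertex of out-degree $q$. This also gives a deterministic polynomial-time $O(\log^2k)$-approximation for decomposing an acyclic integral flow of value $k$, given in unary, so that the longest path is as short as possible.

**Keywords:** LP rounding, disjoint QoS paths, min-max disjoint paths, flow decomposition, confluent flow, bifactor approximation algorithm.

## 1 Introduction

We study the following problem.

**Definition 1.** *(The $k$ disjoint QoS path problem, $k$QP, in a full-duplex network)* An instance consists of an undirected loopless multigraph $G=(V,E)$, distinct vertices $s,t$, a cost function $c$ and a delay function $d$ from $E$ to $\mathbb Q_{\ge0}$, an integer $k\ge2$, and a bound $D$. A family of $st$-paths is *disjoint* if no edge is traversed twice in the same direction. The task is to find disjoint $st$-paths $P_1,\dots,P_k$ with $d(P_i)\le D$ for every $i$, minimizing $\sum_i c(P_i)$.

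Equivalently, the paths are arc-disjoint in the digraph obtained by replacing each edge with two opposite arcs. Individual bounds are needed when a stream is divided among several paths, since the receiver must wait for the slowest one. Feasibility is NP-hard already for $k=2$, because a chain of pairs of parallel edges encodes Partition.

An algorithm has *bifactor ratio* $(\alpha,\beta)$ if, on every feasible instance, it returns $k$ disjoint paths, each of delay at most $\alpha D$, with total cost at most $\beta C^*$. Here $C^*$ is the optimum cost. Our randomized algorithms achieve their ratio with probability at least $1/2$. We write $n=|V|$, $m=|E|$, $N$ for the input length, and $H_k=\sum_{j=1}^k1/j$.

### 1.1 Related Work

Guo, Liao, Shen and Li [9] state the problem with individual bounds for digraphs. Because of its hardness, they turn to the $k$ restricted shortest paths problem ($k$RSP), which bounds the total delay. Orda and Sprintson [12] studied the case of two paths. For general $k$, Guo [8] rounds a basic solution of the flow LP to obtain the ratio $(2,2)$ for $k$RSP, and [9] obtains $(1+\epsilon,2+\epsilon)$. When these algorithms are run with total delay bound $kD$, they guarantee only $O(kD)$ for each path. An exact algorithm for $k$RSP would have the same limitation.

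Without costs, minimizing $D$ is the min-max disjoint paths problem of Li, McCormick and Simchi-Levi [10]. Minimizing the total delay gives ratio $k$, and [10] shows that this is best possible in digraphs for $k=2$. For fixed $k$ there is an FPTAS in acyclic digraphs [6]. When $k$ is part of the input, Bhaskar et al. [3] obtain ratio $O(\log k)$ in series-parallel digraphs. They also deduce from a construction of Dokka and Goerigk [5] that acyclic digraphs admit no ratio $\log^{1-\epsilon}k$ unless NP has quasi-polynomial algorithms.

The problem remains hard when the flow is given and only its decomposition into paths is to be chosen. Pieńkosz and Kołtyś [13] prove this version strongly NP-hard. We know of no earlier polylogarithmic ratio for it. Nor do we know of an earlier ratio sublinear in $k$ for arbitrary full-duplex networks, or for arbitrary undirected networks with capacities at least 2.

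All these problems require exactly $k$ paths within the given capacities. If the algorithm could use twice the capacity available to the optimum, it could simply duplicate the shorter half of a family of minimum total delay.

### 1.2 Our Technique and Results

For every integer $1\le h\le\lceil\log_2(k+1)\rceil$, we give a randomized algorithm for $k$QP with running time $N^{O(h)}$ and ratio
$$\bigl(O(h\,k^{1/h}\log^2k\log m),\ O(\log k)\bigr)$$
(Theorem 5). Constant $h$ gives delay ratio $O(k^\epsilon\log m)$ in polynomial time. The largest $h$ gives $O(\log^3k\log m)$ in time $N^{O(\log k)}$.

The obstacle to an augmenting-path algorithm is that an augmentation joins the beginning of one path to the end of another. Repeating this can collect nearly all the delay on one path. We therefore keep no paths during the augmentations. Instead, we build a subgraph that carries $k$ units of flow and in which the delay at every vertex set avoiding $t$ is small compared with the number of edges leaving the set.

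The central result, Theorem 2, shows that this cut condition suffices to recover short paths. Its proof partitions the arcs into light trees directed towards $t$. Whenever several paths compete for the next arc of a tree, the one that has accumulated the most delay receives it.

We borrow three ingredients. The light trees come from the confluent flow theorem of Chen et al. [4]. The counting argument that bounds the delays resembles the analysis of greedy load balancing by Azar, Naor and Rom [1]. The recursive LP for one augmentation, and its top-down rounding, follow ideas developed for robust paths by Li, Xu and Zhang [11] and for dynamic programs by Bamas, Li and Rohwedder [2]. Of these, only the confluent flow theorem is used without proof.

Section 2 gives the algorithm, assuming Theorem 2. Section 3 proves that theorem and applies it to flow decomposition. Section 4 treats undirected networks and shows that the result cannot extend to all digraphs unless P = NP. Section 5 concludes.

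## 2 An LP-Rounding Algorithm for the kQP Problem

A digraph is *Eulerian* if it is connected and every vertex has equal in-degree and out-degree. We allow parallel arcs but no loops. A *trail* is a walk that repeats no arc.

Let $A$ be an Eulerian digraph with nonnegative delays and a root $t$. Write $\delta_A^+(U)$ for the set of arcs leaving $U$, and define
$$\lambda(A)=\max\left\{\max_{e\in A}d(e),\ \max_{\emptyset\ne U\subseteq V(A)\setminus\{t\}}\frac{\sum_{e:\ \mathrm{head}(e)\in U}d(e)}{|\delta_A^+(U)|}\right\}.\tag{1}$$

**Theorem 2.** *Let $q\ge 1$ be the out-degree of $t$ in the Eulerian digraph $A$. Every partition of the arcs into $q$ closed trails through $t$ contains a trail of delay at least $\lambda(A)$. Conversely, such a partition in which every trail has delay at most*
$$8(1+\ln q)(1+\log_2q)\,\lambda(A)$$
*can be computed in deterministic polynomial time.*

The proof is given in Section 3. The rest of this section constructs a digraph to which the theorem can be applied.

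Delete all edges of delay greater than $D$, and scale so that $D=1$. If $D=0$, all remaining delays are zero and we may also set $D=1$. Put $\hat d(e)=\lfloor n\,d(e)\rfloor$. Fix $h$ as in Section 1.2, and let $b=\lceil(k+1)^{1/h}\rceil$.

**Steps.** Suppose we have an integral $st$-flow $F$ of value $k-j$, where $j\ge1$. Each edge carries either no flow or one unit in one direction. In the *residual graph*, an edge without flow can be traversed in either direction, and such a traversal is *paid*. An edge with flow can be traversed only against the flow, and such a traversal is *unpaid*.

A *$uv$-step* consists of two simple paths, either of which may be empty:

- a *segment* from $u$ to $v$ in the residual graph, whose paid edges have total $\hat d$-length at most $4n$;
- a *drain* from $v$ to $t$ in $G$, of $\hat d$-length at most $n$. All its edges count as paid.

A step is thus a walk ending at $t$. Rounding loses less than 1 on a simple path, so the paid edges of a step have total delay at most $5+2=7$.

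The *load* of a step on an edge is the number of times it traverses that edge, paid or unpaid. This is at most 2. The *cost* of a step is the total cost of its paid traversals. Its *vector* $(y,\gamma)\in\mathbb R^E\times\mathbb R$ lists its loads and its cost. A *chain* is a sequence of steps in which each segment begins where the previous segment ends. The vector of a chain is the sum of the vectors of its steps.

**The LP.** We define sets $Z_\ell(u,v)$ that relax chains of $b^\ell$ steps from $u$ to $v$. Inequalities between vectors are coordinatewise.

The set $Z_0(u,v)$ consists of the vectors $z=(y,\gamma)$ with $y\le4$ that are at least some convex combination of vectors of $uv$-steps. It has a linear description of polynomial size. Use one unit flow for the segment and one for the drain, each in a graph whose states record a vertex and the paid $\hat d$-length so far. These flows decompose into walks and cycles. Discarding the cycles and shortening the walks to simple paths increases no coordinate.

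For $\ell\ge1$, consider the layered graph on $\{0,\dots,b\}\times V$ with all arcs from each layer to the next. The set $Z_\ell(u,v)$ consists of the vectors $z=(y,\gamma)$ satisfying
$$y\le4,\qquad z\ge\sum_{a:\ \varphi_a>0}\varphi_a z_a.\tag{2}$$
Here $\varphi$ is a unit flow from $(0,u)$ to $(b,v)$, and $z_a\in Z_{\ell-1}(x,x')$ for each arc $a=((i-1,x),(i,x'))$ with $\varphi_a>0$.

To make (2) linear, give each arc $a$ its own copy of the system for $Z_{\ell-1}(x,x')$, with all constant terms multiplied by $\varphi_a$. If $\varphi_a>0$, this copy describes $\varphi_a z_a$. If $\varphi_a=0$, it admits the zero solution and contributes only nonnegative vectors, so it has no effect on (2).

Hence every $Z_\ell(u,v)$ is convex. Each level multiplies the size of the description by $O(bn^2)$, so the following LP can be solved in time $N^{O(h)}$:
$$\min\ \gamma\qquad\text{subject to}\qquad(y,\gamma)\in Z_h(s,t),\qquad y(e)\le 4/j\quad\forall e\in E.\tag{3}$$

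**Lemma 3.** *If the instance is feasible, then for every flow $F$ as above, LP (3) has a solution with $\gamma\le2C^*/j$.*

*Proof.* Let $P_1^*,\dots,P_k^*$ be an optimum solution. Let $O$ be its net flow, in which opposite traversals cancel. Decompose $O-F$, following its direction on every edge, into $j$ simple $st$-paths $R_1,\dots,R_j$ and some cycles.

Each $R_i$ is a residual path, and each edge lies on at most two of them. A paid edge has $F=0$ and $O\ne0$. It therefore lies on at most one $R_i$ and belongs to an optimum path.

Cut each $R_i$ into pieces, closing a piece as soon as its paid delay reaches 1. Each closed piece has paid delay in $[1,2)$, and the remainder has paid delay less than 1. Call a closed piece *adjacent* to $P_r^*$ if one of its paid edges lies on $P_r^*$.

Any $p$ closed pieces have disjoint sets of paid edges, of total delay at least $p$. Each optimum path has delay at most 1, so these pieces are adjacent to at least $p$ optimum paths. By Hall's theorem, all the closed pieces of $R_1,\dots,R_j$ can be matched to distinct adjacent optimum paths. In particular, there are at most $k$ closed pieces.

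In each closed piece, mark a vertex of its matched path. The marks divide $R_i$ into at most $k+1$ segments, each of paid delay at most 4. For a segment ending at a mark, take as its drain the part of the matched path from that mark to $t$. The last segment has an empty drain. After appending empty $tt$-steps, we have a chain of exactly $b^h$ steps for each $R_i$.

Over all $j$ chains, the segments put load at most 2 on an edge. So do the drains, since they lie on distinct optimum paths. The paid segment edges cost at most $C^*$ in total, and so do the drains.

By induction on $\ell$, every chain of $b^\ell$ steps from $u$ to $v$ with loads at most 4 has its vector in $Z_\ell(u,v)$. Thus our $j$ vectors lie in $Z_h(s,t)$. By convexity, their average is the required solution. ∎

**Rounding.** To round a point of $Z_0(u,v)$, sample a step from its convex combination. To round a point of $Z_\ell(u,v)$ for $\ell\ge1$, sample a path from a path decomposition of $\varphi$. Then round the points $z_a$ on its $b$ arcs independently, and concatenate the resulting chains. Set
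$$\theta=\frac1{16\,b\,(h+1)}.$$

**Lemma 4.** *Rounding $(y,\gamma)\in Z_h(s,t)$ gives a chain of $b^h$ steps from $s$ to $t$ with expected cost at most $\gamma$. Its load $X(e)$ on every edge $e$ satisfies*
$$\mathbb E\exp(\theta X(e))\le\exp(2\theta y(e)).$$

*Proof.* The cost bound follows from (2) by induction.

For the loads, recall that $\exp(x)\le1+x+x^2$ on $[0,1]$. Hence a random variable $S\in[0,4b]$ satisfies
$$\mathbb E\exp(\eta S)\le\exp\bigl(\eta(1+4b\eta)\,\mathbb ES\bigr)\qquad\text{for }0\le\eta\le\frac1{4b}.\tag{4}$$
Put $\theta_{-1}=\theta$ and $\theta_\ell=\theta_{\ell-1}(1+4b\theta_{\ell-1})$. As long as $\theta_{\ell-1}\le2\theta$, the factor in parentheses is at most $1+1/(2(h+1))$. By induction, $\theta_\ell\le\theta\exp(1/2)<2\theta$ for all $\ell\le h$.

We claim that rounding a point of $Z_\ell(u,v)$ gives $\mathbb E\exp(\theta X(e))\le\exp(\theta_\ell y(e))$. For $\ell=0$ this follows from (4), since $X(e)\le2$ and $\mathbb EX(e)\le y(e)$.

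For $\ell\ge1$, let $S$ be the sum of $y_a(e)$ over the arcs of the sampled path. By independence and induction, the expectation conditional on this path is at most $\exp(\theta_{\ell-1}S)$. We have $0\le S\le4b$, and $\mathbb ES\le y(e)$ by (2). Applying (4) with $\eta=\theta_{\ell-1}$ proves the claim. ∎

---

**Algorithm 1.** LP rounding for $k$QP.

**Input:** A full-duplex instance and the parameter $h$.
**Output:** $k$ disjoint $st$-paths.

1. Set $F\leftarrow0$ and $K\leftarrow\emptyset$.
2. **For** $j=k,k-1,\dots,1$ **do**
   - (a) Solve LP (3) for $F$. If it has no solution, report that the instance is infeasible.
   - (b) Round the solution to a chain, and add all its edges to $K$.
   - (c) Extract a simple residual $st$-path from the concatenated segments, and augment $F$ by one unit along it.
3. Form a digraph $A$ on the vertices of $K$. An edge carrying flow becomes one arc, in the direction of the flow. Every other edge of $K$ becomes two opposite arcs. Add $k$ artificial arcs from $t$ to $s$, of zero cost and delay.
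4. Partition $A$ into closed trails by Theorem 2.
5. Take the $k$ trails that begin with artificial arcs. Delete these arcs, shorten the trails to simple paths, and return the paths.

---

**Theorem 5.** *Let $1\le h\le\lceil\log_2(k+1)\rceil$. Algorithm 1 runs in time $N^{O(h)}$ and returns $k$ disjoint $st$-paths on every feasible full-duplex instance. With probability at least $1/2$, their total cost is at most $16H_kC^*$ and each has delay*
$$O(h\,k^{1/h}\log^2k\log m)\,D.$$

*Proof.* By Lemma 3, all $k$ augmentations take place. The final flow has value $k$ and is supported in $K$. The graph $K$ is connected, because it is a union of walks ending at $t$. Thus $A$ is Eulerian.

The number of trails in Step 4 equals the out-degree of $t$, so each trail leaves $t$ exactly once. Step 5 therefore produces $k$ arc-disjoint $st$-paths. The running time is dominated by solving and rounding the LPs.

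*Loads and cost.* Let $Y(e)$ be the total load of all $k$ chains on $e$. Lemmas 3 and 4 apply conditionally on any outcome of the earlier iterations. Hence
$$\mathbb E\exp(\theta Y(e))\le\prod_{j=1}^k\exp(8\theta/j)=\exp(8\theta H_k).$$
Put $L=8H_k+\theta^{-1}\ln(4m)$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $Y(e)\le L$ for all $e$. Feasibility implies $k\le m$, so $L=O(hk^{1/h}\log m)$.

An edge carries no flow when it first enters $K$. Thus every edge of $K$ is paid in some step, and $\mathbb E\,c(K)\le2H_kC^*$. With probability at least $3/4$, we have $c(K)\le8H_kC^*$.

Assume from now on that both events occur. The output uses each edge of $K$ at most twice, which gives the cost bound.

*Delay.* Let $U$ be a nonempty set of vertices of $K$ with $t\notin U$. Let $\delta_K(U)$ be the set of edges of $K$ with exactly one end in $U$.

A step that visits $U$ must traverse an edge of $\delta_K(U)$, because it ends at $t$. There are therefore at most $L|\delta_K(U)|$ such steps. Every edge of $K$ with an end in $U$ is paid in one of them, so
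$$\sum_{e\in K:\ e\cap U\ne\emptyset}d(e)\le7L\,|\delta_K(U)|.\tag{5}$$

Each edge of $K$ gives one or two arcs of $A$. Since $A$ is Eulerian, exactly half of the arcs crossing the cut leave $U$, so $|\delta_A^+(U)|\ge|\delta_K(U)|/2$. Every arc has delay at most 1. Together with (5), these facts give $\lambda(A)\le28L$.

There are $kb^h\le k\,2^h(k+1)=O(k^3)$ steps, each containing at most three edges at $t$. So $t$ has out-degree $O(k^3)$ in $A$. Theorem 2 now bounds the delay of every trail by $O(L\log^2k)$. ∎

The two ratios in the abstract follow by taking $h=\min\{\lceil2/\epsilon\rceil,\lceil\log_2(k+1)\rceil\}$ and $h=\lceil\log_2(k+1)\rceil$. To raise the success probability, repeat the algorithm and keep the cheapest output among the runs whose loads are at most $L$.

The theorem also covers one source and $k$ prescribed destinations. Join each destination to a new vertex $t$ by an edge of zero cost and delay.

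## 3 Proof of Theorem 2

For the lower bound, suppose that every trail has delay at most $T$. Then so does every arc. If $t\notin U$, each trail that visits $U$ contains an arc of $\delta_A^+(U)$. The arcs with heads in $U$ therefore lie on at most $|\delta_A^+(U)|$ trails, and their total delay is at most $T|\delta_A^+(U)|$. Hence $\lambda(A)\le T$.

For the upper bound we use confluent flows. Consider a digraph with nonnegative node demands, all of which must be routed to a set of sinks. The *congestion* of a node is its own demand plus the flow entering it. A flow is *confluent* if each node sends all its outgoing flow along one arc.

**Lemma 6** (Chen et al. [4]). *If the demands can be routed to $q$ sinks with congestion at most $B$ at every node, then a confluent routing with congestion at most $(1+\ln q)B$ can be found in deterministic polynomial time.*

Write $\lambda=\lambda(A)$. Suppose that each vertex $v\ne t$ must send to $t$ an amount equal to the total delay of its incoming arcs. By the max-flow min-cut theorem, the second term of (1) is the least uniform arc capacity that permits this. So $\lambda$ can be computed by linear programming.

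If $\lambda=0$, cut any Euler tour at its visits to $t$. Otherwise, let $M$ be the number of arcs, and define positive integer weights
$$w(e)=\lfloor Md(e)/\lambda\rfloor+1.$$
Every set $U$ in (1) has at least one leaving arc. Therefore
$$w(e)\le2M,\qquad\sum_{e:\ \mathrm{head}(e)\in U}w(e)\le2M\,|\delta_A^+(U)|.\tag{6}$$
Put $\beta=\lfloor4M(1+\ln q)\rfloor$. Call the $q$ arcs entering $t$ *final*.

**Lemma 7.** *In polynomial time, one can assign to each non-final arc $e$ an arc $\mathrm{next}(e)$ leaving the head of $e$, with the following properties. Iterating $\mathrm{next}$ from any arc leads to a final arc, called its root. The arcs with any given root, including the root itself, have total weight at most $\beta$.*

*Proof.* Give each vertex $v\ne t$ a supply equal to the total weight of its incoming arcs. By (6) and the max-flow min-cut theorem, a flow $f\le2M$ sends all supplies to $t$. We may assume that $f$ is zero on the arcs leaving $t$. At each $v\ne t$,
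$$\sum_{e\text{ entering }v}(f(e)+w(e))=\sum_{e'\text{ leaving }v}f(e').\tag{7}$$

Form a digraph whose nodes are the arcs of $A$. Join $e$ to $e'$ whenever $\mathrm{head}(e)=\mathrm{tail}(e')\ne t$. Node $e$ has demand $w(e)$, and the final arcs are the sinks.

Let each non-final node $e$ distribute $f(e)+w(e)$ units among its successors $e'$, in proportion to $f(e')$. By (7), node $e'$ receives exactly $f(e')$. This routes all demands with congestion at most $4M$.

Now apply Lemma 6. Every demand is positive, so every non-final node receives a successor and is routed to a sink. The congestion of a sink is the total weight routed to it, which is an integer at most $4M(1+\ln q)$. ∎

Several arcs may have the same successor, but only one trail can use it. We resolve these conflicts as follows.

At a vertex $v\ne t$, group the incoming arcs by their value of $\mathrm{next}$. To a group of $p$ arcs, assign an ordered list of $p$ outgoing arcs. The first is the common successor of the group. The other $p-1$ are arcs leaving $v$ that are the successor of no arc. Since the in-degree and out-degree of $v$ are equal, the lists can be chosen to partition its outgoing arcs.

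Set $\Lambda=2\beta(\lfloor\log_2q\rfloor+1)$. We seek integer labels $a(e)\in[0,\Lambda]$, called *ages*, such that
$$a(e)=\min\{\Lambda,\ w(e)+\mathrm{in}_a(e)\}\qquad\text{for every arc }e.\tag{8}$$
If $e$ leaves $t$, then $\mathrm{in}_a(e)=0$. If $e$ is the $i$th arc in the list of a group, then $\mathrm{in}_a(e)$ is the $i$th largest age in that group.

---

**Algorithm 2.** Balanced decomposition of an Eulerian digraph.

**Input:** An Eulerian digraph $A$ with delays and a root $t$.
**Output:** $q$ closed trails through $t$.

1. Compute $w$, the map $\mathrm{next}$, the groups and their lists.
2. Set all ages to zero. Repeatedly replace all ages by the right-hand sides of (8), until nothing changes.
3. Sort each group by nonincreasing age, breaking ties arbitrarily. Pair its $i$th arc with the $i$th arc of its list.
4. From each arc leaving $t$, follow the pairings until $t$ is reached. Return these trails.

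---

The right-hand side of (8) is nondecreasing in every age. Thus the ages never decrease in Step 2, and at most $M\Lambda$ iterations change them. The algorithm therefore runs in polynomial time and reaches a solution of (8).

Step 3 pairs the incoming and outgoing arcs bijectively at every $v\ne t$. The pairings partition the arcs into the $q$ returned trails and possibly some closed trails that avoid $t$. The next lemma will exclude the latter and bound the former.

**Lemma 8.** *Every age is less than $\Lambda$.*

*Proof.* The arc $\mathrm{next}(e)$ is first in the list of the group containing $e$. By (8), $a(\mathrm{next}(e))\ge a(e)$. Consequently,
$$a(\mathrm{root}(e))\ge a(e)\qquad\text{for every arc }e.\tag{9}$$

Let $r(x)$ be the number of final arcs of age at least $x$. We show that
$$r(x)\le\tfrac12\,r(x-2\beta)\qquad\text{for }2\beta\le x\le\Lambda.\tag{10}$$

On a returned trail, the age of an arc is the weight of the trail up to and including that arc, truncated at $\Lambda$. Consider a returned trail whose final arc has age at least $x$. Its total weight is at least $x$. Its arcs of age less than $x-2\beta$ form a prefix of weight at most $x-2\beta$. So its arcs of age at least $x-2\beta$ have total weight at least $2\beta$.

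There are $r(x)$ such trails, and they are arc-disjoint. Hence the arcs of age at least $x-2\beta$ have total weight at least $2\beta\,r(x)$.

On the other hand, (9) shows that these arcs have at most $r(x-2\beta)$ different roots. By Lemma 7, their total weight is at most $\beta\,r(x-2\beta)$. This proves (10).

Since $r(0)=q$, iterating (10) gives $r(\Lambda)\le q/2^{\lfloor\log_2q\rfloor+1}<1$. Thus no final arc has age $\Lambda$, and by (9) no other arc does. ∎

By Lemma 8, the truncation in (8) never applies. Since the weights are positive, ages increase strictly along the pairings, so no closed trail of the partition avoids $t$. The $q$ returned trails therefore contain all the arcs, and each has weight less than $\Lambda$. Finally, $d(e)\le\lambda w(e)/M$, so each trail has delay at most
$$\lambda\Lambda/M\le8(1+\ln q)(1+\log_2q)\,\lambda.$$
This proves Theorem 2. ∎

At least one logarithmic factor is necessary in Theorem 2. Take vertices $t=v_0,v_1,\dots,v_p$, with $2^{p-i}$ arcs of unit delay in each direction between $v_{i-1}$ and $v_i$. If $i$ is the least index in $U$, then at least $2^{p-i}$ arcs leave $U$, and fewer than $4\cdot2^{p-i}$ have their heads in $U$. Thus $\lambda\le4$. However, $q=2^{p-1}$, and a closed trail through $t$ and $v_p$ has delay at least $2p$.

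The following consequence needs no full-duplex assumption.

**Corollary 9.** *Given an acyclic integral $st$-flow of value $k\ge2$ in any digraph, one can decompose it into $k$ paths whose maximum delay is within a factor $8(1+\ln k)(1+\log_2k)$ of the best decomposition of that flow. The algorithm is deterministic and runs in time polynomial in $k$ and the input length.*

*Proof.* Replace each arc by one copy per unit of flow, discard isolated vertices, and add $k$ arcs of zero delay from $t$ to $s$. The resulting digraph is Eulerian, with $q=k$. Since the flow is acyclic, its decompositions into $k$ paths correspond exactly to the partitions in Theorem 2. ∎

## 4 Undirected Networks and One-Way Links

In the usual undirected model, both directions share the capacity of a link: at most $u(e)$ paths may use the edge $e$. Our guarantees extend to this model when no capacity equals 1.

**Theorem 10.** *The guarantees of Theorem 5 hold for undirected networks with integral capacities $u(e)\ge2$, where the optimum and the output obey the same capacities. Here $m$ and $N$ are measured after replacing each edge $e$ by $\min\{u(e),k\}$ parallel copies.*

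*Proof.* An optimum solution gives edge-disjoint paths in the multigraph of copies. These paths are also disjoint in the sense of Definition 1. Run Steps 1 and 2 of Algorithm 1 on this multigraph. With probability at least $1/2$, inequality (5) holds for all $U$, and $c(K)\le8H_kC^*$.

Modify Step 3 as follows. Suppose that $K$ contains $\kappa\ge1$ copies of an original edge $e$, of which $f$ carry flow. Include the $f$ corresponding arcs and $\lfloor(\kappa-f)/2\rfloor$ pairs of opposite arcs. In the exceptional case $\kappa=1$, $f=0$, include one pair of opposite arcs. The number $\nu$ of arcs included for $e$ satisfies
$$\kappa/2\le\nu\le2\kappa,\qquad\nu\le\max\{\kappa,2\}\le u(e).$$

After the artificial arcs are added, $A$ is Eulerian, and arc-disjoint paths in $A$ obey the capacities. The total cost of $A$ is at most $2c(K)$. Moreover, $|\delta_A^+(U)|\ge|\delta_K(U)|/4$, so (5) gives $\lambda(A)\le56L$. The out-degree of $t$ is still $O(k^3)$, and Steps 4 and 5 finish the proof as before. ∎

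Some assumption on the links is necessary. We include the direct extension to $k$ paths of the two-path hardness result of [10].

**Proposition 11.** *Fix $k\ge2$. In a general digraph, it is NP-hard to distinguish instances with $k$ arc-disjoint $st$-paths of delay 1 each from instances in which every family of $k$ arc-disjoint $st$-paths contains a path of delay $k$.*

*Proof.* It is NP-complete to decide whether a digraph $B$ contains arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [7]. Take $k-1$ copies of $B$. To copy $i$, add vertices $x_i,x_i',y_i,y_i'$ and the arcs
$$x_iy_i,\quad x_i'y_i',\quad x_is_1,\quad t_1y_i',\quad x_i's_2,\quad t_2y_i,\quad sx_i',\quad y_i't.$$
All arcs so far have delay zero. Add $k$ arcs of delay 1, namely $sx_1$, the arcs $y_ix_{i+1}$ for $i\le k-2$, and $y_{k-1}t$.

Any $k$ arc-disjoint $st$-paths use all arcs leaving $s$. By induction on $i$, one path enters gadget $i$ at $x_i$, another enters at $x_i'$, and they leave through $y_i$ and $y_i'$ in some order. The path entering at $x_i$ can leave through $y_i'$ exactly when $B$ has the two required paths.

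If $B$ has them, making this choice in every gadget gives each path delay 1. Otherwise, the path beginning with $sx_1$ traverses all $k$ arcs of delay 1. ∎

## 5 Conclusion

In full-duplex networks, and in undirected networks with capacities at least 2, all $k$ paths can be given individual delay guarantees at $O(\log k)$ times the optimum cost. The delay ratio is $O(k^\epsilon\log m)$ in randomized polynomial time and $O(\log^3k\log m)$ in randomized quasi-polynomial time. Both results rest on a cut condition that characterizes balanced decompositions of Eulerian digraphs up to a factor $O(\log^2q)$.

We have not obtained a polylogarithmic ratio in polynomial time, except when the flow is given. By Theorem 2, it would suffice to find the subgraph $K$ faster. We also leave open whether the factor in Theorem 2 can be reduced to $O(\log q)$. Our results do not cover vertex-disjoint paths, edge-disjoint paths in undirected graphs with unit capacities, or the choice of the flow in a general acyclic digraph.
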